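\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}

\title{Exact Predefined-Time Integral Reinforcement Learning for Unknown
Control-Affine Systems with a Feasible Lyapunov Decay Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies predefined-time inverse-optimal control of control-affine
systems whose drift and input matrix are unknown and locally Lipschitz, with
the drift vanishing at the origin. A recent integral reinforcement learning
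theorem brings the state to a residual ball by an assigned deadline, provided
that the input matrix is known, the data are informative, and the trajectory
stays in a compact set. Here these three assumptions are removed and the ball
is replaced by the origin. The controller observes only the noise-free value
of the designer's Lyapunov function and uses no bound on the plant. If the
input acts on this function at every nonzero state, the origin is reached
exactly at the assigned time. If the prescribed decay is merely feasible as an
inequality, the settling time is at most $1+4\eps$ times the nominal one, for
any chosen $\eps\in(0,1/8]$. Under a uniform feasibility margin, which the
conditions of the earlier design imply, the input is bounded and the cost on
the actual plant, learning included, is within $O(\eps^2)$ of the optimum. For
a scalar family of plants, the excess cost is $O(N^{-2})$ with $N$ samples
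outside a fixed neighborhood of the origin, and no deterministic sampled
learner has a better rate. Switching times may accumulate at the settling
time; finitely many suffice in the setting of the earlier design.
\end{abstract}

\section{Introduction}

A controller that learns while it operates may have to meet a deadline before
it has a reliable model. Fixed-time and predefined-time stability express such
deadlines independently of the initial state \citep{Polyakov,Aldana}. Integral
reinforcement learning (IRL) replaces the unknown drift in the
Hamilton--Jacobi--Bellman (HJB) equation by measured increments
\citep{Modares}. Inverse-optimal design links the two subjects, since it
attaches a cost to the minimum-norm feedback that enforces a chosen Lyapunov
decay \citep{Freeman}.

\citet{VuA} combined these tools for systems with unknown drift and known
input matrix. The main result, Theorem~4 of that paper, places the state and
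the critic error in residual balls by a deadline $T_p$. It assumes that the
trajectory remains in a compact set, that two stacks of data are informative,
and, through its Proposition~2, that the learned policy is uniformly close to
the optimal one. Exact convergence is obtained only when the approximation and
identification errors vanish. The cost incurred by the actual plant is not
estimated, and the paper closes by asking for a tighter relation between the
deadline and the actual convergence time. The constrained, event-triggered,
and fixed-time variants of the method also establish practical convergence
\citep{VuDoan,VuEvent,VuB}.

Other lines of research settle parts of this problem. Funnel control achieves
exact tracking at a prescribed time for unknown systems with known relative
degree and a high-gain property \citep{Lanza}. Constant settling times are
available for known linear plants \citep{PolyakovKrstic}. Minimum seeking for
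control Lyapunov functions gives semiglobal practical stability under unknown
control directions \citep{Scheinker,Abdelgalil}, and extremum seeking has been
equipped with adaptive dithers \citep{Suttner} and prescribed-time gains
\citep{Yilmaz}. To our knowledge, none of these results gives an exact
deadline for every unknown plant on which a prescribed decay is feasible, or a
sharp rate for the cost of learning the inverse-optimal policy.

The design below uses two existing ideas. The first is to apply $m+1$ short
probing inputs and then hold the input that appears best. It is due to
\citet[Algorithm~10 and Remark~11]{Ornik}, who measure the full state and use
known regularity bounds to reach a desired instantaneous suboptimality. The
second is to retune a controller whenever a Lyapunov inequality fails, as in
switching and regulation-triggered adaptive control
\citep{FuBarmish,Karafyllis}. For known plants, \citet{Proskurnikov} use a
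related trigger to preserve a convergence rate. The additional step taken here
is to measure the Bellman residual in units of time and to give the failures a
summable allowance. The deadline then does not depend on how many failures the
plant causes.

This paper makes three contributions.
\begin{enumerate}
\item Theorem~\ref{thm:main}(i) replaces practical convergence by exact
convergence, without a basis, an excitation assumption, an invariance
assumption, or knowledge of the input matrix. Under the feasibility condition
of \citet{VuA}, the settling time can be made equal to the deadline, which
answers the question raised there. Under a weaker, necessary feasibility
condition that admits underactuated plants, at most a factor $1+4\eps$ in time
is lost.

\item Under a uniform feasibility margin, Theorem~\ref{thm:main}(ii) bounds
the input, gives critic and policy errors of order $\eps$, and bounds the
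excess cost on the actual plant by $O(\eps^2)$. In the setting of \citet{VuA},
finitely many learning cycles suffice (Corollary~\ref{cor:finite}).

\item Theorem~\ref{thm:lower} shows, on a scalar family, that the resulting
trade-off between samples and cost is optimal among deterministic sampled
learners.
\end{enumerate}
These results concern a new learning law rather than the update law of
\citet{VuA}. As in that paper, measurements are noise-free.

\textit{Notation:} $\|\cdot\|$ is the Euclidean or induced norm,
$e_1,\dots,e_m$ is the standard basis of $\R^m$, and $e_0=0$. A pair
$(w_0,w_1)\in\R\times\R^m$ is read as a column vector. We write $A\lesssim B$
if $A\le CB$ for a constant that may depend on the plant, the design
functions, and the set $\Omega$ below, but not on $x_0$, $\eps$, or $\eta_0$.
The relation $A\asymp B$ means $A\lesssim B\lesssim A$.

\section{Problem Formulation and Data-Driven Local Identification}

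\subsection{Problem Formulation}

Consider
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x(0)=x_0\in\R^n,\quad u\in\R^m .
\end{equation}

\begin{assumption}\label{as:plant}
The unknown maps $f$ and $g$ are locally Lipschitz on $\R^n$, and $f(0)=0$.
\end{assumption}

The designer chooses a positive-definite, radially unbounded
$V\in C^1(\R^n)$, a horizon $T_s>0$, and the decay rate
\[
\rho(\zeta)=\frac{\gamma}{T_s}(\alpha\zeta^p+\beta\zeta^q)^r,\qquad
\gamma=\int_0^\infty(\alpha\zeta^p+\beta\zeta^q)^{-r}\,d\zeta ,
\]
where $\alpha,\beta,p,q,r>0$ and $pr<1<qr$. The nominal settling time under
$\dot V=-\rho(V)$ is
\[
\tau(x)=\int_0^{V(x)}\frac{d\zeta}{\rho(\zeta)}\in[0,T_s).
\]
The controller measures $V(x(t))$, or equivalently $y(t)=\tau(x(t))$. For
$x\ne0$,
\[
\dot y=a(x)+b(x)^\top u,\qquad a=\nabla\tau^\top f,\quad b=g^\top\nabla\tau .
\]
Two designs are treated together. Design E aims at the equality $\dot y=-1$,
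that is, $\dot V=-\rho(V)$, as in \citet{VuA}. Design I aims at the inequality
$\dot y\le-1$. For $\zeta\in\R$ put
\[
\text{design E: }\ [\zeta]=\zeta,\ \ \ang\zeta=|\zeta|;\qquad
\text{design I: }\ [\zeta]=\max\{\zeta,0\},\ \ \ang\zeta=\zeta .
\]
In both cases $\ang\cdot$ is sublinear and $1$-Lipschitz.

Fix any $\bar s\in(0,T_s)$, and let $\Omega=\{\tau\le\bar s\}$ and
$\Omega_\circ=\Omega\setminus\{0\}$. The compact set $\Omega$ appears only in
the analysis. The controller does not use it, and we prove that the trajectory
stays in it.

\begin{assumption}[Feasibility]\label{as:feas}
In design E, $b(x)\neq0$ for all $x\in\Omega_\circ$. In design I, $a(x)\le-1$
at every $x\in\Omega_\circ$ with $b(x)=0$.
\end{assumption}

\begin{remark}[Necessity]
The first condition is Assumption~4 of \citet{VuA}. The second is the control
Lyapunov condition of \citet{Artstein} with rate $\rho$. If it fails at $x_0$,
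every locally bounded input gives $\dot y\to a(x_0)>-1$ as $t\downarrow0$.
Thus even a controller that knows the plant needs it in order to enforce
$\dot V\le-\rho(V)$ with such inputs.
\end{remark}

The designer also chooses a continuous nondecreasing input scale
$\mu:(0,T_s)\to(0,\infty)$, for instance $\mu\equiv1$. The next assumption
implies Assumption~\ref{as:feas}. It is not needed for meeting the deadline.

\begin{assumption}[Uniform margin]\label{as:margin}
There is an unknown $K_0\ge1$ such that
$\ang{a(x)+1}\le K_0\,\mu(\tau(x))\|b(x)\|-1/K_0$ on $\Omega_\circ$.
\end{assumption}

For comparison, we record the conditions under which
\citet[Assumption~4 and Lemma~3]{VuA} constructs the cost.

\begin{assumption}[Power-law conditions]\label{as:vu}
One has $b\ne0$ on $\Omega_\circ$. For some $\nu>1$ with $\nu pr>\nu-1$, near
the origin, $V\asymp\|x\|^\nu$ and
$\|\nabla V\|\lesssim\|x\|^{\nu-1}\lesssim\|g^\top\nabla V\|$.
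\end{assumption}

\begin{lemma}[Power laws give a margin]\label{lem:power}
Let Assumptions~\ref{as:plant} and~\ref{as:vu} hold. Put
$\kappa=\nu(1-pr)\in(0,1)$ and $\mu(s)=s^{1/\kappa-1}$. On $\Omega_\circ$,
\[
\tau\asymp\|x\|^\kappa,\qquad \|\nabla\tau\|\lesssim\|x\|^{\kappa-1},\qquad
|a|\lesssim\tau,\qquad \mu(\tau)\|b\|\gtrsim1 .
\]
In particular, Assumption~\ref{as:margin} holds in both designs.
\end{lemma}

\begin{proof}
Near the origin, $\rho(V)\asymp\|x\|^{\nu-\kappa}$, $\tau\asymp V^{1-pr}$, and
$\|f\|\lesssim\|x\|$. The four estimates follow there from
$\nabla\tau=\nabla V/\rho(V)$, and on the rest of $\Omega$ by compactness.
Since $|a+1|$ is bounded and $\mu(\tau)\|b\|$ is bounded below, any
sufficiently large $K_0$ works.
\end{proof}

\begin{remark}[Actuation]\label{rem:rank}
Assumption~\ref{as:vu} forces $\operatorname{rank}g(0)=n$. Indeed, for a unit
vector $e$ and small $\zeta>0$, let $x_\zeta$ maximize $e^\top x$ over
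$\{V\le\zeta\}$. Then $\nabla V(x_\zeta)$ is nonzero and parallel to $e$, so
$\|g(x_\zeta)^\top e\|\gtrsim1$. Now let $\zeta\to0$.
Assumptions~\ref{as:feas} and~\ref{as:margin} carry no such restriction in
design I; see Section~\ref{sec:under}.
\end{remark}

\subsection{Integral Identification Windows}

The learning windows are computed from the design functions alone. For
$s\in(0,T_s)$ let $\Sigma_s=\{\tau=s\}$ and
\[
\ell(s)=\min\{s,T_s-s\},\qquad v(s)=\mu(s)+\max_{\Sigma_s}\|x\|,\qquad
G(s)=\max_{\Sigma_s}\|\nabla\tau\| .
\]
Let $B_x$ be the closed ball with center $x$ and radius $\|x\|/2$. For a
resolution $\eta\in(0,1)$, let $d(\eta,s)$ be the largest number
\[
d\le\eta\min\Big\{\min_{\Sigma_s}\|x\|,\ \frac1{1+G(s)}\Big\}
\]
such that $v(s)\|\nabla\tau(x')-\nabla\tau(x'')\|\le\eta$ whenever
$x\in\Sigma_s$, $x',x''\in B_x$, and $\|x'-x''\|\le d$. The window length and
the probe length are
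\begin{equation}\label{eq:window}
h(\eta,s)=\min\Big\{\eta\,\ell(s),\frac{d(\eta,s)}{v(s)}\Big\},\qquad
\delta(\eta,s)=\frac{\eta^2h(\eta,s)}{(m+1)(1+v(s)G(s))}.
\end{equation}
The gradient $\nabla\tau$ is uniformly continuous on compact sets that avoid
the origin. Hence, for fixed $\eta$, $h(\eta,s)$ is bounded away from zero when
$s$ ranges over a compact subset of $(0,T_s)$.

In the analysis, $\Lambda\ge1$ bounds $\|g\|$ and the Lipschitz constants of
$f$ and $g$ on the ball of radius $2\max_\Omega\|x\|$ about the origin, and
$\bar\mu=\mu(\bar s)$.

\begin{lemma}[Variation over one window]\label{lem:freeze}
Let Assumption~\ref{as:plant} hold. For $M\ge1$ put
$M_1=\lceil2\Lambda M\rceil$ and $C_1=\Lambda M_1(3+\bar\mu)$. Let
$x_\circ\in\Omega_\circ$, $s=\tau(x_\circ)$, $w(x)=(a(x),\mu(s)b(x))$, and
$C_1\eta\le1$. A trajectory that starts at $x_\circ$ and is driven by
$\|u\|\le M\mu(s)$ for a time at most $h(\eta,s)$ stays in $B_{x_\circ}$ and
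satisfies
\[
\|w(x(t))-w(x_\circ)\|\le C_1\eta,\qquad \|w(x(t))\|\le C_1(1+v(s)G(s)).
\]
\end{lemma}

\begin{proof}
We omit the arguments $\eta$ and $s$. In $B_{x_\circ}$ one has
$\|f\|\le\frac32\Lambda\|x_\circ\|$, so $\|\dot x\|\le M_1v$. Until the
trajectory leaves this ball,
$\|x(t)-x_\circ\|\le M_1d\le M_1\eta\|x_\circ\|\le\|x_\circ\|/3$. It therefore
never leaves it. Cutting the segment from $x_\circ$ to $x(t)$ into $M_1$ equal
pieces gives $v\|\nabla\tau(x(t))-\nabla\tau(x_\circ)\|\le M_1\eta$.

Write $w=F^\top\nabla\tau$, where $F$ is the block matrix $(f\ \ \mu g)$. On
$B_{x_\circ}$, $F$ has norm at most $2\Lambda v$ and Lipschitz constant at
most $\Lambda(1+\bar\mu)$. Since $dG\le\eta$,
\[
\|w(x(t))-w(x_\circ)\|\le2\Lambda M_1\eta+\Lambda(1+\bar\mu)M_1dG\le C_1\eta .
\]
The second bound follows from $\|w(x_\circ)\|\le2\Lambda vG$.
\end{proof}

\section{Predefined-Time Reinforcement Learning on the Actual Plant}

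\subsection{Reverse Construction of the Cost}

An input weight $R\succ0$ is absorbed by using $R^{1/2}u$ as the input, so we
take $R=I$. Define
\[
\pi(w_0,w_1)=-\frac{[w_0]\,w_1}{\|w_1\|^2}\quad(w_1\ne0),\qquad \pi(w_0,0)=0 .
\]
Under Assumption~\ref{as:feas}, the minimum-norm input that enforces the
desired decay on $\Omega_\circ$ is $u^*(x)=\pi(a(x)+1,b(x))$. Set $u^*(0)=0$
and
\[
L_1=-2u^{*\top}-\nabla V^\top g,\qquad L_2=\|u^*\|^2-\nabla V^\top f,\qquad
J=\int_0^\infty\big(L_1u+L_2+\|u\|^2\big)\,dt .
\]
In design E this is the cost of \citet[Theorem~2]{VuA}, with the actual drift
in place of the identified one. The running cost equals
$\|u-u^*\|^2-\dot V$. Hence $V$ solves the HJB equation of the actual plant,
and every trajectory that tends to the origin has excess cost
\begin{equation}\label{eq:regret}
\cR:=J-V(x_0)=\int_0^\infty\|u(t)-u^*(x(t))\|^2\,dt\ge0 .
\end{equation}
The controller never evaluates $L_1$, $L_2$, or $u^*$.

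\begin{lemma}[Sensitivity of the policy]\label{lem:pi}
For $K\ge1$ let $\cD_K=\{(w_0,w_1):\ang{w_0}\le K\|w_1\|-1/K\}$, and let
$w\in\cD_K$. Then $\|\pi(w)\|\le K$ and $\ang{w_0+w_1^\top\pi(w)}\le0$. If
$\|w'-w\|\le1/(4K^2)$, then $w'\in\cD_{2K}$ and
$\|\pi(w')-\pi(w)\|\le4K^3\|w'-w\|$.
\end{lemma}

\begin{proof}
If $w_1=0$, then $\ang{w_0}<0$ and $\pi(w)=0$. Otherwise
$\|\pi(w)\|=|[w_0]|/\|w_1\|\le K$ and $w_0+w_1^\top\pi(w)=w_0-[w_0]$. This
proves the first two claims.

Every point $\omega$ of the segment from $w$ to $w'$ satisfies
$\ang{\omega_0}\le K\|\omega_1\|-1/(2K)$, so $w'\in\cD_{2K}$. In design I,
$\pi$ vanishes on the part of the segment where $\omega_0\le0$. On the part
where $\omega_0\ge0$, and on the whole segment in design E, one has
$\|\omega_1\|\ge1/(2K^2)$ and $|\omega_0|\le K\|\omega_1\|$. There the
derivative of $-\omega_0\omega_1/\|\omega_1\|^2$ has norm at most
$1/\|\omega_1\|+|\omega_0|/\|\omega_1\|^2\le4K^3$.
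\end{proof}

\subsection{Monitored Critic-Only Integral Reinforcement Learning}

The critic of \citet{VuA} approximates the value function. Since that function
is the designer's own $V$, we use it exactly, and the corresponding weight
error is absent. Our critic has $m+1$ weights, which estimate the unknown
coefficients $a$ and $b$.

Choose $0<\eta_0\le\eps\le1/8$ and put $t_0=0$. Cycle $k$ starts at time $t_k$
with $y_k=y(t_k)>0$ and resolution $\eta_k$. Let $\mu_k=\mu(y_k)$,
$h_k=h(\eta_k,y_k)$, and $\delta_k=\delta(\eta_k,y_k)$. The commanded rate is
\[
c_k=\frac{2y_k}{y_0-t_k}-1\quad\text{(design E)},\qquad
c_k=1-\eps\quad\text{(design I)} .
\]
With the ideal weights $W_k(x)=(a(x)+c_k,\mu_kb(x))$, the measured integral
Bellman residual of the time-to-go is
\begin{equation}\label{eq:xi}
\xi_k(t)=y(t)-y_k+c_k(t-t_k)=\int_{t_k}^tW_k(x)^\top(1,u/\mu_k)\,dt' .
\end{equation}
Each cycle follows three rules.
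\begin{enumerate}
\item \emph{Probe.} For $i=0,\dots,m$, apply $u=\mu_ke_i$ for a time
$\delta_k$, and let $D_i$ be the resulting increment of $\xi_k$ divided by
$\delta_k$. Set $\hat W_k=(D_0,D_1-D_0,\dots,D_m-D_0)$.
\item \emph{Hold.} If $\|\pi(\hat W_k)\|>1/\eta_k$, reject the cycle.
Otherwise apply $u=\mu_k\pi(\hat W_k)$ until $t_k+h_k$.
\item \emph{Monitor.} In either phase, reject the cycle as soon as
$\ang{\xi_k(t)}=\eps h_k$.
\end{enumerate}
A rejected cycle ends at once, and $\eta_{k+1}=\eta_k/2$. A cycle that reaches
$t_k+h_k$ without rejection is \emph{completed}, and $\eta_{k+1}=\eta_k$. Every
cycle has positive length. Once $y$ reaches zero, within a cycle or in the
limit of the cycles, the input is set to zero. A solution is understood to be
continuous, and locally absolutely continuous except possibly at that instant.

\begin{theorem}[Integral critic without an excitation assumption]
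\label{thm:critic}
Let Assumption~\ref{as:plant} hold and let $K\ge1$. There is $C_K\ge4K^2$,
depending only on $K,\Lambda,\bar\mu,m$, such that the following holds for
every cycle with $x(t_k)\in\Omega_\circ$, $c_k\in[\frac12,\frac32]$, and
$W_k^\circ:=W_k(x(t_k))\in\cD_K$.

\emph{(i)} If $C_K\eta_k\le1$, the test in rule 2 does not cause a rejection,
and during the hold phase
\begin{equation}\label{eq:critic}
\|\hat W_k-W_k^\circ\|+\|W_k(x(t))-W_k^\circ\|\le\frac{C_K\eta_k}{4K^2}.
\end{equation}

\emph{(ii)} If $C_K\eta_k\le\eps$, the cycle is completed.

\emph{(iii)} In all cases, $\|u\|\le C_K\mu_k$ during the cycle.
\end{theorem}

\begin{proof}
Take $C_1\ge6$ from Lemma~\ref{lem:freeze} with $M=2K$. Put
$C_2=4\sqrt{m+1}\,C_1$ and $C_K=4K^2C_2$.

(i) Lemma~\ref{lem:freeze} applies during probing. By \eqref{eq:xi},
$|D_i-W_k^{\circ\top}(1,e_i)|\le\sqrt2C_1\eta_k$, and therefore
$\|\hat W_k-W_k^\circ\|\le3\sqrt{m+1}\,C_1\eta_k\le1/(4K^2)$.
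Lemma~\ref{lem:pi} gives $\hat W_k\in\cD_{2K}$ and
$\|\pi(\hat W_k)\|\le2K\le1/\eta_k$. Lemma~\ref{lem:freeze} thus applies to
the whole cycle. In particular, the state does not reach the origin in it, and
the left side of \eqref{eq:critic} is at most $C_2\eta_k$.

(ii) During probing, $|\dot\xi_k|\le\sqrt2C_1(1+vG)+\frac32\le2C_1(1+vG)$,
with $v$ and $G$ evaluated at $y_k$. By \eqref{eq:window}, probing changes
$\xi_k$ by at most $2C_1\eta_k^2h_k$. During the hold phase,
Lemma~\ref{lem:pi} and \eqref{eq:critic} give
\[
\ang{\dot\xi_k}\le\ang{\hat W_k^\top(1,\pi(\hat W_k))}+(1+2K)C_2\eta_k
\le3KC_2\eta_k .
\]
Hence $\ang{\xi_k}<4KC_2\eta_kh_k\le\eps h_k$ throughout the cycle.

(iii) If $C_K\eta_k\le1$, we have shown that $\|u\|\le2K\mu_k$. Otherwise
rules 1 and 2 give $\|u\|\le\mu_k/\eta_k\le C_K\mu_k$.
\end{proof}

\section{Exact Predefined-Time Closed-Loop Stability Analysis}

The first estimate uses neither feasibility nor accuracy of the critic.

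\begin{lemma}[Total effect of the rejections]\label{lem:monitor}
Under Assumption~\ref{as:plant}, the cycles are well defined. At every time
$t$ that belongs to a cycle,
\begin{equation}\label{eq:inv}
y(t)\le y_0+\eps\,\ell(y_0).
\end{equation}
In design E one has $t<y_0$, $|c_k-1|\le4\eps$, and
\begin{equation}\label{eq:cone}
|y(t)-(y_0-t)|\le2\eps(y_0-t).
\end{equation}
In design I, for every $j$ with $t_j\le t$,
\begin{equation}\label{eq:line}
y(t)\le(1+\eps)y_j-(1-2\eps)(t-t_j).
\end{equation}
\end{lemma}

\begin{proof}
The resolutions of the current cycle and of the earlier rejected cycles are
distinct terms of the sequence $2^{-i}\eta_0$. With sums and products taken
over these cycles,
\begin{equation}\label{eq:sum}
\sum\eta_k\le2\eps,\qquad \prod(1+\eps\eta_k)\le e^{2\eps^2}\le1+\eps,\qquad
\prod(1-\eps\eta_k)\ge1-\eps .
\end{equation}
We argue by induction on the cycles, so that $c_k\ge\frac12$ at the start of
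cycle $k$. While this cycle runs, rule 3 gives
$y\le y_k+\eps\eta_k\ell(y_k)<T_s$, so the state cannot escape. Within the
cycle, $y$ is multiplied by at most $1+\eps\eta_k$, and $T_s-y$ by at least
$1-\eps\eta_k$. If the cycle is completed, then $y_{k+1}\le y_k$. Now
\eqref{eq:sum} gives \eqref{eq:inv}.

In design E, put $z(t)=y(t)/(y_0-t)-1$, $z_k=z(t_k)$, and $\theta_k=y_0-t_k$.
Then $z_0=0$ and $c_k=1+2z_k$. Suppose that $\theta_k>0$ and
$|z_k|\le2\eps$. Then
$h_k\le\frac54\eta_k\theta_k\le\frac5{32}\theta_k$, so the cycle ends before
time $y_0$. With $\sigma=(t-t_k)/\theta_k\le\frac5{32}$, \eqref{eq:xi} becomes
\[
z(t)=\frac{(1-2\sigma)z_k+\xi_k(t)/\theta_k}{1-\sigma}.
\]
Since $|\xi_k|\le\eps h_k$, at every time of the cycle
\begin{equation}\label{eq:z}
|z(t)|\le\max\{|z_k|,\eps\}+2\eps\eta_k .
\end{equation}
At the end of a completed cycle, $|\xi_k|/\theta_k\le\eps\sigma$, and so
$|z_{k+1}|\le\max\{|z_k|,\eps\}$. By \eqref{eq:sum},
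$|z|\le\eps+4\eps^2\le2\eps$. This closes the induction and proves
\eqref{eq:cone}.

In design I, let $Y(t)=y(t)+(1-2\eps)(t-t_j)$. In a cycle $k\ge j$,
$Y(t)-Y(t_k)\le\eps h_k-\eps(t-t_k)$. The right side vanishes at the end of a
completed cycle and never exceeds $\eps\eta_kY(t_k)$. Hence \eqref{eq:sum}
gives \eqref{eq:line}.
\end{proof}

\begin{theorem}[Exact predefined-time closed-loop stability]\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:feas} hold, let
$0<\eta_0\le\eps\le1/8$, and let $x_0\ne0$ satisfy
$\tau(x_0)+\eps\ell(\tau(x_0))\le\bar s$.

\emph{(i)} The closed-loop solution exists for all $t\ge0$, satisfies
\eqref{eq:inv}, and stays in $\Omega$. It first reaches the origin at a time
$T$ and remains there, where
\[
T=\tau(x_0)\quad\text{in design E},\qquad
T\le(1+4\eps)\,\tau(x_0)\quad\text{in design I}.
\]

\emph{(ii)} Let Assumption~\ref{as:margin} also hold. There is a constant $C$,
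depending only on $K_0,\Lambda,\bar\mu,m$, with the following properties. At
most $C$ cycles are rejected, and none is rejected if $\eta_0\le\eps/C$. One
has $\|u\|\le C\mu(y_k)$ in cycle $k$, and
\begin{equation}\label{eq:cost}
V(x_0)\le J\le V(x_0)+C\eps^2\tau(x_0).
\end{equation}
If $\eps\le1/C$, then in every hold phase
\begin{equation}\label{eq:errors}
\|\hat W_k-W_k(x(t))\|\le C\eps,\qquad \|u(t)-u^*(x(t))\|\le C\eps\,\mu(y_k).
\end{equation}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:monitor}, the state stays in $\Omega$. The cycles occupy
a time interval of length $T\le y_0$ in design E, and of length
$T\le\frac{1+\eps}{1-2\eps}y_0\le(1+4\eps)y_0$ in design I. Either the origin
is reached within a cycle, which \eqref{eq:cone} excludes in design E, or
there are infinitely many cycles.

In the second case we claim that $\liminf y_k=0$. Otherwise all points
$x(t_k)$ lie in a compact set $\mathcal A\subset\Omega_\circ$. In design E,
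$|a+c_k|$ is bounded on $\mathcal A$, and $\mu(\tau)\|b\|$ is bounded away
from zero there. In design I, the open sets
\[
\{x\ne0:\ a(x)+1-\eps<K\mu(\tau(x))\|b(x)\|-1/K\}
\]
increase with $K$ and cover $\mathcal A$ by Assumption~\ref{as:feas}. In both
designs there is thus a $K$ such that $W_k^\circ\in\cD_K$ for all $k$. By
Theorem~\ref{thm:critic}(ii), only finitely many cycles are rejected. The
later cycles are completed with one and the same resolution, so their lengths
are bounded away from zero. This contradicts $T<\infty$ and proves the claim.

In design E, the claim and \eqref{eq:cone} give $T=y_0$ and $y(t)\to0$ as
$t\uparrow T$. In design I, \eqref{eq:line} gives $y(t)\le(1+\eps)y_j$ for
$t\ge t_j$, so again $y(t)\to0$. Thus $x$ extends continuously by $x(T)=0$.
Afterwards $u=0$, and $x\equiv0$ by Assumption~\ref{as:plant}.

(ii) Let $K=2K_0^2$. We first check that $W_k^\circ\in\cD_K$ for all $k$. In
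design I this follows from $c_k\le1$. In design E put
$\omega=\mu_k\|b(x(t_k))\|$. Assumption~\ref{as:margin} gives
$\omega\ge K_0^{-2}$, so
\[
|a(x(t_k))+c_k|\le K_0\omega-1/K_0+\tfrac12\le K\omega-1/K .
\]
By Theorem~\ref{thm:critic}, a rejection requires $\eta_k>\eps/C_K$. Hence
there are at most $1+\log_2C_K$ rejections, there are none if
$\eta_0\le\eps/C_K$, and
\begin{equation}\label{eq:eta}
\eta_k\ge\eta_0/(2C_K)\quad\text{for all }k .
\end{equation}
The input bound is Theorem~\ref{thm:critic}(iii).

Put $\eps_0=1/(C_K+16K^2)$ and suppose that $\eps\le\eps_0$. The first bound in
\eqref{eq:errors} follows from \eqref{eq:critic}. For the second, note that
$u^*(x(t))=\mu_k\pi(W^*(t))$ with $W^*(t)=W_k(x(t))+(1-c_k,0)$. In a hold
phase, the distances of $W^*(t)$ and $\hat W_k$ from $W_k^\circ$ are at most
\[
\frac{C_K\eps}{4K^2}+4\eps=\frac{\eps}{4K^2\eps_0}\le\frac1{4K^2}.
\]
Two applications of Lemma~\ref{lem:pi} give
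$\|u-u^*\|\le2K\eps\mu_k/\eps_0$.

It remains to bound the cost. Lemma~\ref{lem:pi} gives
$\|u^*\|\le K_0\bar\mu$ on $\Omega$, so
$\|u-u^*\|\le U:=(C_K+K_0)\bar\mu$ at all times. Also, $u=u^*=0$ after $T$.
The windows of the completed cycles sum to at most $T\le\frac32y_0$. By
\eqref{eq:inv} and \eqref{eq:sum}, the other windows sum to at most
$2\eps(1+\eps)y_0\le\frac12y_0$. The total probing time is therefore at most
$\sum_k\eta_k^2h_k\le2\eps^2y_0$. For $\eps\le\eps_0$, \eqref{eq:regret}
yields
\[
\cR\le2U^2\eps^2y_0+\tfrac32(2K\bar\mu/\eps_0)^2\eps^2y_0 .
\]
For $\eps>\eps_0$, one has
$\cR\le\frac32U^2y_0\le\frac32(U/\eps_0)^2\eps^2y_0$. This proves
\eqref{eq:cost}.
\end{proof}

\begin{corollary}[Selection of the parameters from the deadline]
\label{cor:deadline}
Let Assumption~\ref{as:plant} hold, and let the condition in
Assumption~\ref{as:feas} hold at every $x\neq0$. Then
Theorem~\ref{thm:main}\emph{(i)} applies to every $x_0\ne0$. In design I, any
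deadline $T_p>T_s$ is met by taking $\eps\le\min\{1/8,(T_p/T_s-1)/4\}$. In
design E, the choice $T_s=T_p$ gives $T<T_p$. If instead $T_s$ is chosen after
the first measurement so that $\tau(x_0)=T_p$, then $T=T_p$ exactly.
\end{corollary}

\begin{proof}
Take $\bar s=y_0+\ell(y_0)/8<T_s$. For the last claim, $\tau(x_0)$ is
proportional to $T_s$, and the condition $b\ne0$ does not depend on $T_s$.
\end{proof}

\begin{corollary}[Amount of learning data]\label{cor:finite}
Let Assumptions~\ref{as:plant} and~\ref{as:vu} hold. Use design E with
$\mu(s)=s^{1/\kappa-1}$, and let $\eta_0,\eps,x_0$ be as in
Theorem~\ref{thm:main}.

\emph{(a)} All conclusions of Theorem~\ref{thm:main} hold, and $u(t)\to0$ as
$t\uparrow T$.

\emph{(b)} Suppose that $V$ is $C^2$ off the origin and
$\|\nabla^2V\|\lesssim\|x\|^{\nu-2}$ near it. For $0<r_x\le\frac12$, the state
stays in $\{\|x\|\le r_x\}$ after $O(\eta_0^{-1}\log(1/r_x))$ cycles.

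\emph{(c)} Suppose, as in \citet{VuA}, that $g$ is known and $x$ is measured.
Then the controller can be modified to switch only finitely many times, while
$T=\tau(x_0)$, $u(t)\to0$, $\cR\lesssim\eps^2\tau(x_0)$, \eqref{eq:inv}, and
\eqref{eq:cone} remain valid.
\end{corollary}

\begin{proof}
(a) Use Lemma~\ref{lem:power} and $\mu(y_k)\to0$.

(b) Since $\zeta\rho'(\zeta)\le qr\rho(\zeta)$, one has
$\|\nabla^2\tau\|\lesssim\|x\|^{\kappa-2}$ on bounded subsets of
$\R^n\setminus\{0\}$. For $s\le\bar s$, Lemma~\ref{lem:power} gives
$v(s)\asymp s^{1/\kappa-1}$ and $G(s)\lesssim s^{1-1/\kappa}$. Hence
$d(\eta,s)\gtrsim\eta s^{1/\kappa}$ and $h(\eta,s)\gtrsim\eta s$. By
\eqref{eq:cone} and \eqref{eq:eta}, each completed cycle multiplies
$\theta_k=y_0-t_k$ by at most $1-c\eta_0$, for a constant $c>0$. The claim
follows because $\|x(t)\|\lesssim\theta_k^{1/\kappa}$ for $t\ge t_k$ and at
most $C$ cycles are rejected.

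(c) Whenever $y_k\le\eta_ky_0$, replace cycle $k$ by a trial of the continuous
feedback $u=\pi(1+2z(t),b(x))$, with $z$ as in the proof of
Lemma~\ref{lem:monitor}. The trial runs until time $y_0$, unless equality
occurs in \eqref{eq:z}; in that case it is rejected and the resolution is
halved. The argument below applies to every solution under this feedback.

Since \eqref{eq:z} still holds, so does \eqref{eq:cone}. From the start of a
trial onward, $y\le\frac53y_k\le\frac53\eta_ky_0<y_0$. Thus \eqref{eq:inv}
holds, and the solution continues until rejection or until time $y_0$. During a
trial,
\[
(y_0-t)\dot z=a-z,\qquad |a|\le C'\eta_k ,
\]
where $C'$ comes from Lemma~\ref{lem:power}. If $C'\eta_k\le\eps$, then $|z|$
decreases whenever it exceeds $\eps$, and the trial is not rejected. Together
with Theorem~\ref{thm:critic}(ii), this shows that there are finitely many
rejections. Ordinary cycles occur only when $y_k>\eta_ky_0$, so their windows
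are bounded away from zero and they are finite in number. The process
therefore ends with a trial that is not rejected, and $T=y_0$ by
\eqref{eq:cone}. During trials, $\|u\|\lesssim\mu(y)$ and
$\|u-u^*\|=|2z-a|/\|b\|\lesssim\eps$. The ordinary cycles are estimated as in
the proof of Theorem~\ref{thm:main}.
\end{proof}

In design I, learning requires no actuator authority beyond that of the ideal
policy.

\begin{corollary}[Input constraint]
Use design I under the hypotheses of Theorem~\ref{thm:main}\emph{(i)}, and
suppose that $\|u^*\|\le\bar u$ on $\Omega$ for a given $\bar u>0$. Take
$\mu\equiv\bar u$ and replace the threshold $1/\eta_k$ in rule 2 by $1$. Then
$\|u\|\le\bar u$ at all times, and Theorem~\ref{thm:main}\emph{(i)} remains
valid.
\end{corollary}

\begin{proof}
The input bound holds by construction, and Lemma~\ref{lem:monitor} does not
depend on the threshold. From $a+1\le-b^\top u^*\le\bar u\|b\|$, the vector
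$W_k^\circ=(w_0,w_1)$ satisfies $w_0\le\|w_1\|-\eps$. It lies in $\cD_K$ for
$K=1/\eps$. If $C_K\eta_k\le\eps$, the proof of Theorem~\ref{thm:critic}(i)
gives $\|\hat W_k-W_k^\circ\|\le\eps/4$, and hence $\|\pi(\hat W_k)\|\le1$.
Thus Theorem~\ref{thm:critic}(ii) holds with the new threshold, and the proof
of Theorem~\ref{thm:main}(i) is unchanged.
\end{proof}

We now show that the order of the cost is the best possible for the amount of
data used. A \emph{sampled learner} is a deterministic rule that reads $x$ at
increasing times, starting at $t=0$. After each reading it chooses the next
reading time, possibly $\infty$, and a locally square-integrable open-loop
input up to that time. If the reading times have a finite limit, the input is
zero afterwards. We set $\cR=\infty$ if the state does not tend to zero.

\begin{theorem}[Optimal sample rate]\label{thm:lower}
Let $n=m=1$, $g\equiv1$, $V=x^2/2$, $pr>\frac12$, and $x_0=2$, and use the cost
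of design E. Let $\mathcal F$ be the set of $1$-Lipschitz drifts with
$f(0)=0$. Let $\mathcal L_N$ be the set of sampled learners that take at most
$N$ readings with $|x|\ge1$ for every $f\in\mathcal F$. For all sufficiently
large $N$,
\[
\inf_{\mathcal L_N}\ \sup_{f\in\mathcal F}\ \cR\asymp N^{-2},
\]
with constants that depend only on $\rho$. This order is attained by the
controller of Theorem~\ref{thm:main}, with $T=\tau(x_0)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Analytical Examples}

\subsection{Case A: Unknown Input Matrix}

Let $V=\|x\|^2/2$ and $pr>\frac12$. Let $f$ and $g$ satisfy
Assumption~\ref{as:plant}, with $g(x)$ of rank $n$ at every $x$. No sign or
definiteness condition is placed on $g$, and no growth condition on $f$. Then
Assumption~\ref{as:vu} holds with $\nu=2$ on every $\Omega$. By
Corollaries~\ref{cor:deadline} and~\ref{cor:finite}, one controller brings
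every such plant from every $x_0\ne0$ to the origin exactly at $T_p$, with a
bounded input that tends to zero. The plant simulated by \citet{VuA} belongs
to this class. There $pr=\frac34$, so $\kappa=\frac12$ and $\mu(s)=s$.

\subsection{Case B: An Underactuated Plant}\label{sec:under}

Consider $\dot x_1=x_2$, $\dot x_2=f_2(x)+g_2(x)u$ under
Assumption~\ref{as:plant}, where the unknown row vector $g_2$ never vanishes.
By Remark~\ref{rem:rank}, no choice of $V$ satisfies Assumption~\ref{as:vu}.
Let $\varphi(\zeta)=\operatorname{sgn}(\zeta)\max\{|\zeta|^{2/3},\zeta^2\}$,
and let $\Phi$ and $\Psi$ be the primitives of $\varphi$ and of its inverse
that vanish at zero. Take
\[
V=2\Phi(x_1)+\Psi(x_2)+x_1x_2,\qquad
\rho(\zeta)=\tfrac14(\zeta^{4/5}+\zeta^{4/3}).
\]
Young's inequality gives $V\ge\Phi(x_1)$. Since $\Psi$ is positive definite
and superlinear, $V$ is positive definite and radially unbounded. One has
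$b=0$ exactly when $x_2=-\varphi(x_1)$. There
$V=\Phi(x_1)\le x_1\varphi(x_1)$, and
\[
\dot V=-\varphi(x_1)^2\le-\max\{V^{4/5},V^{4/3}\}\le-2\rho(V).
\]
Thus $a\le-2$ wherever $b=0$, and design I is feasible at every $x\ne0$.

Assumption~\ref{as:margin} also holds, with $\mu(s)=s$. Near the origin, $V$
is homogeneous of degree $5$ when $x_1$ and $x_2$ have weights $3$ and $2$.
Compactness of a level set then gives
$x_2\partial_1V+\frac34V^{4/5}\le K_1V^{1/5}|\partial_2V|$ for some $K_1$,
because both sides have degree $4$ and the left side is negative where
$\partial_2V=0$. Near the origin one also has
$\frac32\rho(V)\le\frac34V^{4/5}$, $|f_2|\lesssim V^{1/5}\asymp\tau$, and
$\|g_2\|\gtrsim1$. Hence $a+\frac32\le K_2\tau\|b\|$ there, for some $K_2$.
Compactness extends this inequality to $\Omega_\circ$ with a larger constant.
Both parts of Theorem~\ref{thm:main} therefore apply. Any other horizon $T_s$
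is obtained by using $V(\lambda x_1,x_2)$ and $\lambda\rho$ with a suitable
$\lambda>0$.

\section{Conclusion}

For locally Lipschitz control-affine plants with $f(0)=0$, feasibility of a
predefined-time decay law is enough for a learner to reach the origin within
the nominal time, up to an arbitrarily small relative delay. When the input
acts on $V$ at every nonzero state, the arrival time can be assigned exactly.
Under a uniform margin, the input is bounded and the excess cost on the actual
plant is $O(\eps^2)$, with a constant that depends on the plant.

Several restrictions remain. A feasible $V$ must be supplied and measured
without noise. Under feasibility alone, we do not bound the input near the
settling time. Outside Corollary~\ref{cor:finite}(c), the switching times may
accumulate at that instant. The effects of measurement noise and of a minimum
dwell time are left for future work.

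\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{Upper bound.} Take $\bar s=\tau(2)+\ell(\tau(2))/8$ and $\mu$ as in
Lemma~\ref{lem:power}. Here $\Lambda=1$, $|a|\le x^2/\rho(V)$, and $b$ does
not depend on $f$. The constants in Theorem~\ref{thm:main} and
Corollary~\ref{cor:finite}(b) are therefore uniform over $\mathcal F$. With
$\eta_0=\eps/C$, no cycle is rejected. Rule 3 can then be dropped, which
leaves a sampled learner with $m+2=3$ readings per cycle. By
Corollary~\ref{cor:finite}(b) with $r_x=\frac12$, it takes $O(1/\eps)$
readings with $|x|\ge1$. Choose $\eps$ as a suitable multiple of $1/N$ and
apply \eqref{eq:cost}.

\emph{Lower bound.} We construct two drifts that produce the same readings, as
is customary in information-based complexity \citep{Traub}. Put
$\phi(x)=\rho(x^2/2)/x$ for $x\ne0$ and $\phi(0)=0$. Then $u^*=-f-\phi$, and
the excess cost for the drift $f$ is $\cR_f=\int E_f^2\,dt$, where
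$E_f=\dot x+\phi(x)$. On $[1,2]$ the function $\phi$ is Lipschitz, with bounds
$0<\phi_-\le\phi\le\phi_+$.

Fix a learner in $\mathcal L_N$, with $N$ large, and let $\lambda=1/(2N)$. We
may assume that $\cR_f\le\lambda^2$ for all $f\in\mathcal F$, since otherwise
there is nothing to prove. Let $x^0$ and $u^0$ be the state and the input for
$f=0$. Over a time interval of length $\Delta$ during which $x^0\in[1,2]$, the
Cauchy--Schwarz inequality bounds the increment of $x^0$ above by
\begin{equation}\label{eq:back}
-\phi_-\Delta+\lambda\sqrt\Delta\le\frac{\lambda^2}{4\phi_-}<\frac\lambda{16}.
\end{equation}

Divide $[1,2]$ into $2N$ open cells of length $\lambda$, and select $N$ cells
that contain no reading of $x^0$. For a selected cell $(l,l+\lambda)$, let
$t'$ and $t''$ be the first times at which $x^0$ equals $l+7\lambda/8$ and
$l+\lambda/8$. These times exist because $x^0\to0$. By \eqref{eq:back}, $x^0$
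stays in $[l+\lambda/8,l+15\lambda/16]$ during $[t',t'']$, so no reading is
taken in this interval. At all other times, again by \eqref{eq:back}, $x^0$
avoids the middle half of the cell. Moreover, $t''-t'\le\lambda/\phi_-$,
because the left side of \eqref{eq:back} is less than $-3\lambda/4$ for
$\Delta=\lambda/\phi_-$.

Let $\psi_1$ and $\psi_2$ be the tent functions of slope $\pm1$ and height
$\lambda/8$ supported on $[l+\lambda/4,l+\lambda/2]$ and
$[l+\lambda/2,l+3\lambda/4]$. For a unit vector $\chi\in\R^2$, put
$f_\chi=\chi_1\psi_1+\chi_2\psi_2$ and solve $\dot x=f_\chi(x)+u^0$ on
$[t',t'']$ with $x(t')=x^0(t')$. Then $x-x^0=\int f_\chi(x)\,dt$. Hence
$|x-x^0|\le\lambda^2/(8\phi_-)<\lambda/16$, and $x$ stays in the cell. The
difference $x(t'')-x^0(t'')$ is continuous in $\chi$, nonnegative at
$\chi=(1,0)$, and nonpositive at $\chi=(-1,0)$. Choose $\chi$ so that it
vanishes.

Let $f\in\mathcal F$ be the sum of the resulting functions over the selected
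cells. Let $S$ be the union of the corresponding disjoint time intervals, so
that $|S|\le1/(2\phi_-)$. The curve $x$ that equals the modified trajectories
on $S$, and $x^0$ elsewhere, solves $\dot x=f(x)+u^0$ and agrees with $x^0$ at
every reading time. By induction on the readings, it is the closed-loop
trajectory for $f$.

Each tent satisfies $\int\psi_i^2\,dx=\lambda^3/768$, so a change of variables
gives $-\int_Sf(x)^2\dot x\,dt=\lambda^2/1536$. Substitute
$-\dot x=\phi(x)-E_f$ and use $|f|\le\lambda/8$ and $\cR_f\le\lambda^2$. This
yields
\[
\phi_+\int_Sf(x)^2\,dt\ge\frac{\lambda^2}{1536}-O(\lambda^3).
\]
On $S$ one has $f(x)=E_f-E_0-(\phi(x)-\phi(x^0))$, and the last difference is
$O(\lambda^2)$. The triangle inequality in $L^2(S)$ now gives
\[
\sqrt{\cR_f}+\sqrt{\cR_0}\ge\frac{\lambda}{\sqrt{1536\,\phi_+}}-O(\lambda^2).
\]
Thus one of the two drifts has excess cost at least a constant multiple of
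$N^{-2}$.
\end{proof}

\end{document}
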